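# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR AN INERTIAL-RELAXED THREE-TERM CONJUGATE GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin, Huang, Jian and Han proved that their inertial-relaxed three-term conjugate gradient projection method converges to a zero of a continuous pseudo-monotone mapping on $\mathbb{R}^n$, provided that a zero exists and the inertial terms satisfy a summability condition. We give a short, self-contained proof under the same hypotheses. A change of variables absorbs the inertia, so that the usual second-order difference inequality never arises. A bound for the residual at a trial point replaces the usual contradiction arguments for the line search. The same estimates recover the authors' parameter condition for summability. For locally Lipschitz mappings, they also give the rate $o(k^{-1/4})$ for the smallest residual and, under the parameter condition, the non-asymptotic $\mathcal{O}(k^{-1/4})$ bound.

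*Mathematics subject classification:* 65K10, 90C56.

*Key words:* Pseudo-monotone equations, Inertial-relaxed projection method, Change of variables, Global convergence, Iteration complexity.

## 1. Introduction

This paper concerns the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ is continuous and pseudo-monotone, that is,

$$F(y)^\top(x-y)\ge 0\ \Rightarrow\ F(x)^\top(x-y)\ge 0,\qquad \forall\,x,y\in\mathbb{R}^n. \tag{1.2}$$

Many derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [13]. Yin, Huang, Jian and Han [14] proposed one with inertia and relaxation, called IRTTCGPMN. Their main convergence result [14, Theorem 3.2] says that its iterates $x_k$ converge to a solution if (1.1) is solvable and $\sum_k\alpha_k\|x_k-x_{k-1}\|^2<\infty$. Here $\alpha_k\in[0,\alpha]\subset[0,1)$ are the inertial steplengths. They also gave a parameter condition that ensures this summability, and convergence rates for locally Lipschitz $F$.

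The existing proofs of such results have two parts. The first handles the inertia and goes back to Alvarez and Attouch [1]. One derives a second-order difference inequality for the squared distance from $x_k$ to a solution, and then applies a lemma on real sequences that sums the positive parts of the increments. A separate Lyapunov function is built for the parameter condition. This is the route of [2, 3] and of the compact treatment by Maulén, Fierro and Peypouquet [11, Theorem 4]. It is also the route of [14], which refers to [16] for the difference inequality and its consequences.

The second part handles the line search. When $F$ is only continuous, one supposes that the residuals stay away from zero and deduces that the steplengths vanish. Convergent subsequences of points and directions then produce a contradiction; see [14], [8, Theorem 4.1] and [7, Theorem 1]. In [14], another contradiction argument shows that the line search terminates, and a third argument bounds the steplengths from below for the rates.

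Can each part be replaced by one direct estimate? We show that it can.

- We measure distances from the point at which the iterates would come to rest under inertia alone. A difference of two squares then gives a one-step inequality whose error is a constant multiple of $\alpha_{k+1}\|x_{k+1}-x_k\|^2$, the term assumed to be summable.
- We bound the residual by the length of a trial step and the variation of $F$ along it. This one computation does the work of all three line search arguments.
- These estimates prove [14, Theorem 3.2] under its original hypotheses (Theorem 3.1 below). They also prove [14, Theorems 3.3, 4.1 and 4.2], each under its original hypotheses (Theorems 3.2, 4.1 and 4.2 below).

Table 1.1 compares the two proofs.

Table 1.1: The steps of the two proofs.

| Task | In [14] | In this paper |
|---|---|---|
| Distance to a solution | Second-order inequality and sequence lemma (Lemmas 3.3 and 3.4, Theorem 3.1) | One-step inequality (Lemma 3.3) |
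| Finite line search; existence of a cluster point solving (1.1) | Two contradiction arguments | Residual bound (Lemma 3.2) |
| Parameter condition | Separate Lyapunov function and root analysis of a quadratic | Sum of Lemma 3.3 over $k$ |
| Rates for locally Lipschitz $F$ | Steplength bound and a further recursion (Lemmas 4.1 and 4.2, Corollary 4.1) | Lemma 3.2 again |

The tools have precedents. The auxiliary point is familiar from accelerated convex minimization. With the weights used here it appears in Attouch and Cabot [4], and for constant inertia in the heavy-ball analysis of [6]. The separation inequality comes from [13], the bounds on the direction from [15], and the last step of the convergence proof is the standard quasi-Fejér argument [5]. Examining a rejected trial step is classical [12]. Backtracking under continuity alone is also treated in [9], and a Lipschitz form of our residual bound occurs in the proof of [7, Theorem 2]. Our contribution is to use these devices to remove the steps listed in Table 1.1. No result from the cited works is assumed in the proofs.

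Section 2 recalls the method and explains the idea. Section 3 proves convergence, Section 4 derives the rates, and Section 5 concludes.

## 2. Motivation and Algorithm

We keep the notation of [14]. The norm is Euclidean, $w_k$ is the extrapolated point defined below, and $F_k:=F(w_k)$. The search direction is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}+\theta_k\bar y_{k-1},\quad k\ge1, \tag{2.1}$$

where, with $s_{k-1}=w_k-w_{k-1}$ and $y_{k-1}=F_k-F_{k-1}$,

$$
\begin{aligned}
&\beta_k=\frac{F_k^\top\bar y_{k-1}}{v_k}-\frac{\|\bar y_{k-1}\|^2F_k^\top d_{k-1}}{v_k^2},\qquad \theta_k=t_k\frac{F_k^\top d_{k-1}}{v_k},\\
&v_k=\max\{\|F_{k-1}\|^2,\ \mu\|d_{k-1}\|\|\bar y_{k-1}\|,\ d_{k-1}^\top\bar y_{k-1}\},\qquad \bar y_{k-1}=y_{k-1}+\lambda_{k-1}\|F_k\|s_{k-1},\\
&\lambda_{k-1}=1+\max\Big\{0,-\frac{y_{k-1}^\top s_{k-1}}{\|F_k\|\|s_{k-1}\|^2}\Big\},\qquad t_k=\min\Big\{\bar t,\ \max\Big\{0,1-\frac{y_{k-1}^\top s_{k-1}}{\|y_{k-1}\|^2}\Big\}\Big\}.
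\end{aligned}
$$

The method combines this direction with the line search of [10].

**Algorithm 2.1 (IRTTCGPMN [14]).**

**Step 0.** Fix $x_{-1}=x_0\in\mathbb{R}^n$, a tolerance $\epsilon\ge0$, and parameters $\nu,\hat\eta,\mu,\gamma,\sigma>0$, $\alpha,\bar t\in[0,1)$, $\tau\in(0,1)$ and $0<\underline\rho<\overline\rho<2$. Repeat Steps 1–4 for $k=0,1,\ldots$, stopping as soon as one of $F(x_k)$, $F_k$, $d_k$, $F(z_k)$ has norm at most $\epsilon$.

**Step 1.** Select $\alpha_k\in[0,\alpha]$ and put $w_k=x_k+\alpha_k(x_k-x_{k-1})$.

**Step 2.** Obtain $d_k$ from (2.1).

**Step 3.** Put $z_k=w_k+\eta_kd_k$, where $\eta_k$ is the first $\eta$ in the list $\gamma,\gamma\tau,\gamma\tau^2,\ldots$ for which

$$-F(w_k+\eta d_k)^\top d_k\ge\sigma\eta\min\{\nu,\hat\eta\|F(w_k+\eta d_k)\|\}\,\|d_k\|^2. \tag{2.2}$$

**Step 4.** Select $\rho_k\in[\underline\rho,\overline\rho]$ and put

$$x_{k+1}=w_k-\rho_k\xi_kF(z_k),\qquad \xi_k=\frac{F(z_k)^\top(w_k-z_k)}{\|F(z_k)\|^2}. \tag{2.3}$$

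**Remark 2.1.** (i) As in [14], the theorems concern runs that do not stop, so $F_k\ne0$ and $F(z_k)\neq0$ for all $k$. If $\epsilon=0$, a run that stops has found an exact solution; for the test on $d_k$, this follows from (3.2) below.

(ii) A quotient with zero denominator in $\lambda_{k-1}$ or $t_k$ may be given any real value. About $t_k$, $v_k$ and $\bar y_{k-1}$ we use only that $0\le t_k\le\bar t$, $v_k>0$ and $v_k\ge\mu\|d_{k-1}\|\|\bar y_{k-1}\|$.

To explain the proof, denote the displacement and the correction by

$$p_k:=x_k-x_{k-1},\qquad g_k:=\rho_k\xi_kF(z_k)=w_k-x_{k+1}=\alpha_kp_k-p_{k+1}. \tag{2.4}$$

If the corrections $g_k,g_{k+1},\ldots$ were dropped, the subsequent displacements would be $\alpha_kp_k,\ \alpha_{k+1}\alpha_kp_k,\ldots$, and the iterates would come to rest at

$$\hat x_k:=x_k+\ell_k\alpha_kp_k,\qquad \ell_k:=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots. \tag{2.5}$$

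Inertia does not move this point, and we shall see that $\hat x_{k+1}=\hat x_k-\ell_kg_k$. We therefore study $\hat x_k$ in place of $x_k$. It is used only in the analysis, so its dependence on later steplengths causes no difficulty. Directly from (2.5),

$$\hat x_0=x_0,\qquad 1\le\ell_k\le\frac1{1-\alpha},\qquad \ell_k-1=\alpha_{k+1}\ell_{k+1}. \tag{2.6}$$

## 3. Convergence

The hypotheses are those of [14].

**Assumption 3.1.** $F$ is continuous, satisfies (1.2), and has a nonempty set of zeros $\mathcal S$.

**Assumption 3.2.** The run satisfies

$$\sum_{k=1}^\infty\alpha_k\|x_k-x_{k-1}\|^2<\infty. \tag{3.1}$$

We use the positive constants

$$c:=1-\frac{(1+\bar t)^2}{4},\qquad C:=1+\frac{1+\bar t}{\mu}+\frac1{\mu^2},\qquad K:=\frac{\max\{C,\,C\sigma\nu,\,1/\gamma\}}{c},\qquad \kappa:=\frac2{\overline\rho}-1.$$

The first lemma contains the known bounds on the direction [14, 15]. Writing (2.1) in matrix form makes them quick to verify.

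**Lemma 3.1.** *Every direction computed by Algorithm 2.1 satisfies*

$$-F_k^\top d_k\ge c\|F_k\|^2,\qquad c\|F_k\|\le\|d_k\|\le C\|F_k\|. \tag{3.2}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, the matrix $B:=\bar y_{k-1}d_{k-1}^\top/v_k$ has operator norm at most $1/\mu$, and (2.1) reads

$$d_k=-(I-B^\top-t_kB+B^\top B)F_k.$$

Hence $\|d_k\|\le C\|F_k\|$ and

$$-F_k^\top d_k=\Big\|BF_k-\frac{1+t_k}2F_k\Big\|^2+\Big(1-\frac{(1+t_k)^2}4\Big)\|F_k\|^2\ge c\|F_k\|^2.$$

The Cauchy–Schwarz inequality gives the remaining bound. □

The second lemma bounds the residual.

**Lemma 3.2.** *If $F$ is continuous, then Step 3 ends after finitely many trials, and the point $\hat z_k:=w_k+\tau^{-1}(z_k-w_k)$ satisfies*

$$\|F(w_k)\|\le K\big(\|F(\hat z_k)-F(w_k)\|+\|\hat z_k-w_k\|\big). \tag{3.3}$$

*Proof.* Let $z=w_k+\eta d_k$ be any trial point rejected by (2.2). Then $-F(z)^\top d_k<\sigma\nu\|z-w_k\|\|d_k\|$, so (3.2) gives

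$$c\|F_k\|^2\le(F(z)-F_k)^\top d_k-F(z)^\top d_k\le\big(\|F(z)-F_k\|+\sigma\nu\|z-w_k\|\big)\,C\|F_k\|. \tag{3.4}$$

The left side is positive and the right side tends to zero with $\eta$. Thus every sufficiently small $\eta>0$ is accepted.

If $\eta_k<\gamma$, then $\hat z_k$ was rejected, and (3.4) gives (3.3). If $\eta_k=\gamma$, then (3.3) follows from $c\|F_k\|\le\|d_k\|\le\|\hat z_k-w_k\|/\gamma$. □

The third lemma describes one step of the sequence $\{\hat x_k\}$.

**Lemma 3.3.** *Let Assumption 3.1 hold, let $x^*\in\mathcal S$, and put $U_k:=\|\hat x_k-x^*\|^2$. Then, for all $k\ge0$,*

$$\frac{U_k-U_{k+1}}{\ell_k}\ge\kappa\|g_k\|^2+(\ell_k-1)\,g_k^\top(\alpha_kp_k+p_{k+1}). \tag{3.5}$$

*Proof.* By (2.5) and (2.6),

$$\hat x_k=w_k+(\ell_k-1)\alpha_kp_k,\qquad \hat x_{k+1}=x_{k+1}+(\ell_k-1)p_{k+1}.$$

Subtracting and using (2.4) gives $\hat x_k-\hat x_{k+1}=\ell_kg_k$. Therefore

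$$\frac{U_k-U_{k+1}}{\ell_k}=g_k^\top(\hat x_k+\hat x_{k+1}-2x^*)=2g_k^\top(w_k-x^*)-\|g_k\|^2+(\ell_k-1)\,g_k^\top(\alpha_kp_k+p_{k+1}).$$

We have $\xi_k\ge0$ by (2.2), and $F(z_k)^\top(z_k-x^*)\ge0$ by (1.2). Hence

$$g_k^\top(w_k-x^*)\ge g_k^\top(w_k-z_k)=\|g_k\|^2/\rho_k\ge\|g_k\|^2/\overline\rho,$$

and (3.5) follows. □

We can now prove the main theorem, [14, Theorem 3.2].

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, the sequences $\{x_k\}$, $\{w_k\}$ and $\{z_k\}$ of Algorithm 2.1 converge to one and the same solution of (1.1).*

*Proof.* Let $x^*\in\mathcal S$. By (2.4), the inner product in (3.5) equals $\|\alpha_kp_k\|^2-\|p_{k+1}\|^2$. Multiplying (3.5) by $\ell_k$ and using (2.6), we obtain

$$U_{k+1}+\kappa\|g_k\|^2\le U_k+\frac{\alpha_{k+1}\|p_{k+1}\|^2}{(1-\alpha)^2}. \tag{3.6}$$

The last term is summable by (3.1). Hence $\{\hat x_k\}$ is bounded and

$$\sum_{k=0}^\infty\|g_k\|^2<\infty. \tag{3.7}$$

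Condition (3.1) also gives $\alpha_kp_k\to0$, so $w_k-x_k\to0$ and $\hat x_k-x_k\to0$. In particular, $\{w_k\}$ is bounded. Since $F$ is continuous and $\|z_k-w_k\|\le\gamma C\|F(w_k)\|$, the sequence $\{z_k\}$ is bounded too, and $\|F(z_k)\|\le M$ for some $M>0$. Now (2.2) and (2.3) give

$$\|g_k\|=\rho_k\frac{F(z_k)^\top(w_k-z_k)}{\|F(z_k)\|}\ge b\|z_k-w_k\|^2,\qquad b:=\underline\rho\,\sigma\min\{\nu/M,\hat\eta\}. \tag{3.8}$$

Thus $z_k-w_k\to0$, and the difference of any two of $x_k,\hat x_k,w_k,z_k,\hat z_k$ tends to zero.

Take a subsequence along which $\hat x_k$ converges, say to $\bar x$. Passing to the limit in (3.3) along it gives $F(\bar x)=0$. We may therefore choose $x^*=\bar x$ in (3.6) and sum, to obtain

$$\limsup_{k\to\infty}\|\hat x_k-\bar x\|^2\le\|\hat x_m-\bar x\|^2+\frac1{(1-\alpha)^2}\sum_{j>m}\alpha_j\|p_j\|^2,\qquad\forall\,m\ge0.$$

The right side tends to zero as $m\to\infty$ along the subsequence. So $\hat x_k\to\bar x$, and $x_k$, $w_k$ and $z_k$ have the same limit. □

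Lemma 3.3 also yields the sufficient condition for (3.1) in [14, Theorem 3.3], which is the parameter condition of [2, 3]. Put

$$\varphi(t):=\frac{t(1+t)}{(1-t)^2}.$$

This function is strictly increasing on $[0,1)$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and suppose that, for some $\upsilon$,*

$$0\le\alpha_k\le\alpha_{k+1}\le\alpha<\upsilon<1\quad(k\ge0),\qquad \overline\rho=\frac{2(\upsilon-1)^2}{2(\upsilon-1)^2+3\upsilon-1}. \tag{3.9}$$

*Then, for every $x^*\in\mathcal S$,*

$$(1-\alpha)^2\sum_{k=1}^\infty\|x_k-x_{k-1}\|^2\le\sum_{k=0}^\infty\|g_k\|^2\le\frac{\|x_0-x^*\|^2}{\varphi(\upsilon)-\varphi(\alpha)}. \tag{3.10}$$

*In particular, Assumption 3.2 holds.*

*Proof.* The formula for $\overline\rho$ says precisely that $\kappa=\varphi(\upsilon)$. Fix $N\ge0$ and put

$$G:=\Big(\sum_{k=0}^N\|g_k\|^2\Big)^{1/2},\qquad P:=\Big(\sum_{k=0}^N\|p_{k+1}\|^2\Big)^{1/2}.$$

Since $p_0=0$, we have $\sum_{k=0}^N\|\alpha_kp_k\|^2\le\alpha^2P^2$. Minkowski's inequality applied to $p_{k+1}=\alpha_kp_k-g_k$ then gives $(1-\alpha)P\le G$.

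Because $\{\alpha_k\}$ is nondecreasing, so is $\{\ell_k\}$. The left side of (3.5) is therefore at most $U_k/\ell_k-U_{k+1}/\ell_{k+1}$, which telescopes. Sum (3.5) over $0\le k\le N$, and use $0\le\ell_k-1\le\alpha/(1-\alpha)$ and the Cauchy–Schwarz inequality:

$$\|x_0-x^*\|^2\ge\frac{U_0}{\ell_0}\ge\kappa G^2-\frac{\alpha}{1-\alpha}\,G\,(\alpha P+P)\ge\big(\varphi(\upsilon)-\varphi(\alpha)\big)G^2.$$

Letting $N\to\infty$ proves (3.10). □

## 4. Iteration-complexity Analysis

The rates in [14] need one more hypothesis.

**Assumption 4.1.** $F$ is Lipschitz continuous on some neighborhood of each point of $\mathbb{R}^n$.

We begin with the asymptotic rate, [14, Theorem 4.1].

**Theorem 4.1.** *Under Assumptions 3.1, 3.2 and 4.1,*

$$\sum_{k=0}^\infty\|F_k\|^4<\infty\qquad\text{and}\qquad\min_{1\le i\le k}\|F_i\|=o(k^{-1/4})\quad\text{as }k\to\infty.$$

*Proof.* By Theorem 3.1, all the points $w_k$ and $\hat z_k$ lie in one closed ball. A locally Lipschitz mapping is Lipschitz on compact sets, so $F$ has a Lipschitz constant $L$ on this ball. Then (3.3) and (3.8) give

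$$\|F_k\|\le\frac{K(L+1)}{\tau}\|z_k-w_k\|\le A\|g_k\|^{1/2},\qquad A:=\frac{K(L+1)}{\tau\sqrt b}. \tag{4.1}$$

The series converges by (3.7). Consequently,

$$\frac k2\min_{1\le i\le k}\|F_i\|^4\le\sum_{i>k/2}\|F_i\|^4\to0.\qquad\square$$

The non-asymptotic rate, [14, Theorem 4.2], comes from the same inequality.

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 and condition (3.9) hold, and let $x^*\in\mathcal S$. Then, with $A$ as in (4.1), for every $k\ge1$,*

$$\min_{0\le i\le k-1}\|F_i\|\le\frac{c_1}{\sqrt[4]{k}},\qquad c_1:=A\left(\frac{\|x_0-x^*\|^2}{\varphi(\upsilon)-\varphi(\alpha)}\right)^{1/4}.$$

*Proof.* Assumption 3.2 holds by Theorem 3.2, so (4.1) applies. Together with (3.10), it gives

$$k\min_{0\le i\le k-1}\|F_i\|^4\le A^4\sum_{i=0}^\infty\|g_i\|^2\le c_1^4.\qquad\square$$

As in [14], the constant $c_1$ is independent of $k$, and it involves a bound and a Lipschitz constant for $F$ on a compact set containing the run.

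**Remark 4.1.** Since no lower bound on $\eta_k$ is used, the proof extends beyond Lipschitz mappings. Let Assumptions 3.1 and 3.2 hold, and let $F$ be Hölder continuous with exponent $r\in(0,1]$ on bounded sets. Then (3.3) and (3.8) give $\|F_k\|=\mathcal O(\|g_k\|^{r/2})$. Hence $\sum_k\|F_k\|^{4/r}<\infty$ and $\min_{1\le i\le k}\|F_i\|=o(k^{-r/4})$.

## 5. Conclusions

The convergence theory of IRTTCGPMN rests on two estimates, the residual bound (3.3) and the one-step inequality (3.5). For a solvable continuous pseudo-monotone equation, they give convergence under the summability condition (3.1) and show that (3.9) ensures this condition. If $F$ is also locally Lipschitz, they give the two rates of [14], under (3.1) and (3.9) respectively. The three-term formula enters only through (3.2), so the proofs apply to any search direction satisfying such bounds with fixed constants $c,C>0$.

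## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.

[2] M.M. Alves, J. Eckstein, M. Geremia, and J.G. Melo, Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms, *Comput. Optim. Appl.*, **75** (2020), 389–422.

[3] M.M. Alves and R.T. Marcavillaca, On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, *Set-Valued Var. Anal.*, **28** (2020), 301–325.

[4] H. Attouch and A. Cabot, Convergence rates of inertial forward-backward algorithms, *SIAM J. Optim.*, **28**:1 (2018), 849–874.

[5] P.L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 115–152, 2001.

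[6] E. Ghadimi, H.R. Feyzmahdavian, and M. Johansson, Global convergence of the heavy-ball method for convex optimization, in: *Proceedings of the European Control Conference*, 310–315, 2015.

[7] K. Hamiss, M. Alshahrani, and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.

[8] J. Jin, H. Wang, and K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924, 2024.

[9] P.R. Johnstone and J. Eckstein, Projective splitting with forward steps only requires continuity, arXiv:1809.07180, 2018.

[10] P. Liu, H. Shao, Y. Wang, and X. Wu, A three-term CGPM-based algorithm without Lipschitz continuity for constrained nonlinear monotone equations with applications, *Appl. Numer. Math.*, **175** (2022), 98–107.

[11] J.J. Maulén, I. Fierro, and J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791, 2022.

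[12] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[13] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Applied Optimization, Vol. 22, Springer, 355–369, 1998.

[14] J. Yin, Q. Huang, J. Jian, and D. Han, An inertial-relaxed three-term conjugate gradient projection method for large-scale unconstrained nonlinear pseudo-monotone equations with applications, *J. Comput. Math.*, (2025), doi:10.4208/jcm.2503-m2024-0175.

[15] J. Yin, J. Jian, X. Jiang, M. Liu, and L. Wang, A hybrid three-term conjugate gradient projection method for constrained nonlinear monotone equations with applications, *Numer. Algorithms*, **88** (2021), 389–418.

[16] J. Yin, J. Jian, X. Jiang, and X. Wu, A family of inertial-relaxed DFPM-based algorithms for solving large-scale monotone nonlinear equations with application to sparse signal restoration, *J. Comput. Appl. Math.*, **419** (2023), 114674.
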